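# Concurrent Water Filling in Multi-RAT Wireless Networks: A Phase Transition at Proportional Fairness

Claude

*Autonomous unpublished manuscript*

***Abstract*—A client with several radios can aggregate throughput from several base stations (BSs). The distributed algorithm WFRA pursues α-fairness in such a network by letting each BS water fill its time resources, independently with probability $p$ in every slot. Its existing analysis lets only one BS move at a time. We analyze the concurrent algorithm and find a phase transition at proportional fairness ($\alpha=1$).**

**For $0<\alpha\le1$ and $p$ below a constant that depends only on $\alpha$ and the number of radios per client, the expected weighted throughput error after $t$ slots is $O(1/\sqrt{pt})$, whatever the network size, rates, weights, and starting point. For every $\alpha>1$ and every $p\in(0,1)$, we construct three-RAT networks, with degrees and rates that do not depend on their size, in which disturbing one BS at the optimum causes, with constant probability, an outage of exponential duration. Throughout it, a constant fraction of the clients receive almost none of their fair throughput. Thus, with three or more radios, randomization makes water filling converge uniformly over all networks if and only if $\alpha\le1$.**

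## I. Introduction

Client devices now carry several radio access technologies (RATs), such as WiFi, LTE, and 5G NR, and can use them together. The BSs that serve one client are often joined only by a slow backhaul, so each must divide its time among its clients on its own.

Aryafar and Keshavarz-Haddad [1] proposed a natural rule for this task. In their algorithm, WFRA, a BS computes the water filling allocation that maximizes the α-fair objective [2] when all other BSs stay fixed. Two BSs that act in the same slot can over-correct a shared client, an event that we call a *collision*. To limit collisions, each BS applies its result only with probability $p$.

For fixed $p$, a large network has collisions in almost every slot. Whether a small $p$ makes them harmless therefore decides whether the algorithm scales. We answer this question for every $\alpha\in(0,\infty)$ when clients may have three or more radios.

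### A. Related Work

The analysis in [1] proves that equilibria of WFRA are optimal. It treats convergence with one update per slot, and its time bound, for a discretized variant, depends on the network size and the spread of the rates. Its simulations use three RATs and $p=0.5$, and show fast convergence for $\alpha=0.5$, $0.9$, and $2$. The proportional fair and max-min cases appear in [3], [4]. Sequential water filling goes back to load balancing [5] and multiple access channels [6].

Simultaneous water filling is known to oscillate in some settings, and averaging stabilizes it [7]. Analyses of parallel coordinate descent [8], [9] quantify safe concurrency for smooth objectives and controlled step sizes. They do not cover WFRA, which takes full best responses, and whose objective has an infinite gradient when a collision leaves a client with nothing.

Other algorithms for α-fair packing [10], [11] and Fisher markets [12], [13] use specially designed steps, with bounds that depend on the size or the data of the instance. To our knowledge, neither a size-independent upper bound nor a superpolynomial lower bound was known for concurrent WFRA.

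Long-lived inefficient states are familiar from loss networks [14]. Our lower bound borrows the idea that expansion sustains an epidemic [15], and uses the standard random construction of expanders [16]. Here the epidemic arises inside a concave maximization problem, and it is not monotone.

### B. Research Contributions

Let $K$ bound the number of radios per client.

- **Convergence for $\alpha<1$:** If $p\le\alpha(1-\alpha)/(224K)$, the expected relative gap in the objective is at most $18/(pt)$ on every network [Theorem 2].
- **Convergence for $\alpha=1$:** One collision can now send the objective to $-\infty$. We still prove an error bound of $56\sqrt{K/(pt)}$ on every network, for $p\le1/(2500K^2)$ [Theorem 3].
- **Exponential Outages for $\alpha>1$:** For every $p\in(0,1)$, we build three-RAT networks on which WFRA behaves exactly as a finite-state epidemic, and prove that the epidemic can survive for exponentially many slots [Theorem 4]. This is a worst-case result with very large constants, not a prediction about typical deployments. Standard damping removes the failure [Proposition 1].

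Section II gives the model and the main theorem. Section III treats $\alpha\le1$, Section IV treats $\alpha>1$, and Section V concludes.

## II. System Model

We first recall the model of [1]. We then state the main result and derive two basic estimates.

### A. Network Model

There are $N$ clients and $M$ BSs. Client $i$ has weight $\omega_i>0$ and PHY rate $R_{i,j}\ge0$ from BS $j$. A pair with $R_{i,j}>0$ is a *link*, and sums over pairs range over links. Every BS has a link, and every client has between 1 and $K$ links, where $K\ge2$.

An *allocation* consists of time fractions $\lambda_{i,j}\ge0$ with $\sum_i\lambda_{i,j}=1$ for each $j$. Write $y_{i,j}=\lambda_{i,j}R_{i,j}$ and $r_i=\sum_jy_{i,j}$. The objective is
$$f=\sum_i\omega_iU(r_i),\qquad U(r)=\frac{r^{1-\alpha}}{1-\alpha},$$
with $U(r)=\log r$ for $\alpha=1$. Stars mark the values at a fixed optimal allocation. The optimal throughputs $r_i^*$ are unique and positive.

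### B. Problem Formulation

The water filling response of BS $j$ [1, Theorem 1] replaces $y_{i,j}$ by
$$\big(h_{i,j}-(r_i-y_{i,j})\big)_+,\qquad h_{i,j}=\theta_j(\omega_iR_{i,j})^{1/\alpha}.\tag{1}$$
The level $\theta_j>0$ is chosen so that the new time fractions sum to 1. This maximizes the total utility of the clients of $j$. If $j$ acts alone, client $i$ ends with throughput
$$\hat r_{i,j}=\max(h_{i,j},\,r_i-y_{i,j}).$$
An allocation is optimal exactly when no response changes it.

In each slot of WFRA, every BS is *active* independently with probability $p$. All active BSs apply (1), computed from the allocation at the start of the slot. We measure the error by
$$\mathrm{err}=\sum_i\mu_i\min\Big(1,\Big|\frac{r_i}{r_i^*}-1\Big|\Big),$$
where the weights $\mu_i\propto\omega_i(r_i^*)^{1-\alpha}$ sum to 1.

**Definition 1** *A probability $p\in(0,1)$ is safe for $(\alpha,K)$ if $\mathbb E[\mathrm{err}(t)]\to0$ as $t\to\infty$, uniformly over all networks with at most $K$ links per client and all starting allocations.*

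**Theorem 1** *Let $K\ge3$ and $\alpha\in(0,\infty)$. A safe probability exists if and only if $\alpha\le1$.*

Theorem 1 follows from Theorems 2–4.

### C. Collisions and Unilateral Gains

**Lemma 1** *Fix a client and numbers $b_j\ge0$ on its links. Let $S$ be the set of its active BSs, and let $k=|S|$. Then $\Pr(k\ge2)\le p^2K^2/2$ and*
$$\mathbb E\Big[\mathbf 1_{k\ge2}\,k\sum_{j\in S}b_j\Big]\le2p^2K\sum_jb_j.$$

*Proof:* The first claim is a union bound over pairs. For the second, condition on $j\in S$. Then $k\mathbf 1_{k\ge2}\le2(k-1)$, which has mean at most $2pK$. ■

For finite $f$, let $\Gamma=f^*-f$. Let $G=\sum_{i,j}\omega_i[U(\hat r_{i,j})-U(r_i)]$ be the sum of the gains that the BSs would each obtain by acting alone.

**Lemma 2** *If $\alpha\ne1$, $f$ is finite, and $0\le\eta<1$, then*
$$G\ge\eta(1+\eta)^{-\alpha}\,\Gamma+\big[(1+\eta)^{1-\alpha}+(1-\eta)^{1-\alpha}-2\big]f.$$

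*Proof:* Each BS gains at least as much as it would by moving a fraction $\eta$ of the way to its optimal allocation. Let $F(x)=U(r_i+x)-U(r_i)$. By concavity, $F(x-x')\ge F(x)+F(-x')$ for $x,x'\ge0$, and $F$ is subadditive on arguments of equal sign. Hence
$$\sum_jF(\eta y^*_{i,j}-\eta y_{i,j})\ge F(\eta r_i^*)+F(-\eta r_i).$$
Homogeneity and concavity give $U(r_i+\eta r_i^*)\ge(1+\eta)^{-\alpha}[U(r_i)+\eta U(r_i^*)]$ and $U((1-\eta)r_i)=(1-\eta)^{1-\alpha}U(r_i)$. Now sum with weights $\omega_i$. ■

## III. Convergence and Speed of WFRA for $\alpha\le1$

In this section, we show that for small $p$ the expected loss from collisions is less than the expected gain from updates.

### A. The Case $\alpha<1$

**Theorem 2** *Let $0<\alpha<1$ and $0<p\le\alpha(1-\alpha)/(224K)$. On every network, from every start, and for all $t\ge1$,*
$$\frac{\mathbb E[\Gamma(t)]}{f^*}\le\frac{18}{pt},\qquad \mathbb E[\mathrm{err}(t)]\le\frac{12}{\sqrt{\alpha(1-\alpha)pt}}.$$

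*Proof:* Let $B(r,\hat r)=U(\hat r)-U(r)-U'(\hat r)(\hat r-r)\ge0$. Optimality of the response of BS $j$ gives $\sum_i\omega_iU'(\hat r_{i,j})(\hat r_{i,j}-r_i)\ge0$. Therefore $G\ge\sum_{i,j}\omega_iB(r_i,\hat r_{i,j})$.

Define the *loss* of client $i$ in a slot as $\sum_{j\in S}[U(\hat r_{i,j})-U(r_i)]$ minus the actual change in $U(r_i)$. The loss is zero if $k\le1$. We claim that
$$\text{loss}\le\frac{56\,k}{\alpha(1-\alpha)}\sum_{j\in S}B(r_i,\hat r_{i,j}).\tag{2}$$
If $r_i=0$, this follows from $B(0,\hat r)=\alpha U(\hat r)$. Otherwise scale so that $r_i=1$, and put $\xi_j=\hat r_{i,j}-1$ and $F(\xi)=U(1+\xi)-U(1)$. The loss equals $\sum_SF(\xi_j)-F(\sum_S\xi_j)$.

The derivative of $B(1,1+\xi)$ is $\alpha\xi(1+\xi)^{-1-\alpha}$. Integrating shows that $\frac8\alpha B(1,1+\xi)$ is at least $\xi^2$ for $|\xi|\le1$, and at least $\max(1,F(\xi))$ for $\xi\ge1$. Let $\gamma=\frac8\alpha\sum_SB(1,1+\xi_j)$.

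- If $\sum_S|\xi_j|\le\frac12$, use $\xi-2\xi^2\le F(\xi)\le\xi$ on $[-\frac12,\frac12]$. The loss is at most $2(\sum_S\xi_j)^2\le2k\gamma$.
- Otherwise $k\gamma\ge\frac14$, by the Cauchy–Schwarz inequality. Since $F\ge-1/(1-\alpha)$, the loss is at most $\sqrt{k\gamma}+\gamma+1/(1-\alpha)\le7k\gamma/(1-\alpha)$.

This proves (2). By Lemma 1, the expected increase of $f$ in one slot is at least
$$pG-\frac{112p^2K}{\alpha(1-\alpha)}G\ge\frac{pG}2.$$

For $\eta\le\frac12$, Lemma 2 gives $G\ge\frac23\eta\Gamma-\eta^2f^*$. Taking $\eta=\Gamma/(3f^*)$ yields $G\ge\Gamma^2/(9f^*)$. By Jensen's inequality, $e_t=\mathbb E[\Gamma(t)]/f^*$ satisfies $e_{t+1}\le e_t-pe_t^2/18$. Hence $e_t\le18/(pt)$.

Finally, optimality gives $\sum_i\mu_i(r_i/r_i^*-1)\le0$. Also $\xi-F(\xi)\ge\frac\alpha8\min(1,\xi^2)$ and $\sum_i\omega_i(r_i^*)^{1-\alpha}=(1-\alpha)f^*$. Together these imply $\Gamma\ge\frac{\alpha(1-\alpha)}8f^*\,\mathrm{err}^2$, which gives the second bound. ■

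### B. Proportional Fairness

The preceding proof needs $U(0)$ to be finite. For $\alpha=1$ we truncate the logarithm and show that the resulting errors are dominated by the available gains.

**Theorem 3** *Let $\alpha=1$ and $0<p\le1/(2500K^2)$. On every network, from every start, and for all $t\ge1$,*
$$\mathbb E[\mathrm{err}(t)]\le56\sqrt{K/(pt)}.$$

We first set up the proof. Scaling all weights, or all rates of one client, does not change the time fractions. We may thus assume $\sum_i\omega_i=1$ and $r_i^*=1$.

Define prices $\nu_j=1/\theta_j$, and put $s_j=\log(\nu_j^*/\nu_j)$. Call a link *optimal* if $y^*_{i,j}>0$. From (1),
$$\omega_iR_{i,j}\le\nu_j^*,\qquad \log h_{i,j}\le s_j,\tag{3}$$
with equality on optimal links. Since time fractions sum to 1,
$$\nu_j^*=\sum_i\omega_iy^*_{i,j}\ge\sum_i\omega_iy_{i,j},\qquad \nu_j=\sum_i\omega_i\frac{y_{i,j}}{h_{i,j}}.\tag{4}$$

Let $L=12K$, $b=e^{-L}$, and $a_i=\log\max(r_i,b)$. Our potential is $\tilde\Gamma=-\sum_i\omega_ia_i$, which is at most $L$. By (4), $\sum_i\omega_i(r_i-1)\le0$. Also $r_i-1-a_i\ge\frac12(1-r_i)_+^2$. Hence $\tilde\Gamma\ge0$ and
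$$\mathrm{err}\le2\sum_i\omega_i(1-r_i)_+\le\sqrt{8\tilde\Gamma}.\tag{5}$$

For each link, put
$$\sigma_{i,j}=\frac{y_{i,j}}{r_i},\qquad x_{i,j}=\Big(\log\frac{r_i}{h_{i,j}}\Big)_+,\qquad z_{i,j}=(\log h_{i,j}-a_i)_+,$$
with $\sigma_{i,j}=x_{i,j}=0$ if $r_i=0$. Dropping indices, define the link gain
$$g=\begin{cases}z-1+e^{-z}&\text{if }h\ge r,\\[2pt] \int_{\hat r}^{r}\big(\frac1h-\frac1u\big)\,du&\text{if }h<r.\end{cases}$$
It is nonnegative. Let $g_i=\sum_jg_{i,j}$ and $\tilde G=\sum_i\omega_ig_i$.

Let $q(u)=\min(u_+^2,u_+)$ and $\bar q=\min(q,1)$. Their square roots are nondecreasing and subadditive, so for all real $u,v$,
$$q(u+v)\le2q(u)+2q(v),\quad\text{and likewise for }\bar q.\tag{6}$$

Every link satisfies
$$q(z)\le3g,\qquad \sigma(e^x-1-x)\le g.\tag{7}$$
The first bound is elementary. For the second, suppose $h<r$. The integrand is nonnegative and increasing on $[h,r]$, and its integral there is $e^x-1-x$. The interval $[\hat r,r]$ has length $\min(y,r-h)\ge\sigma(r-h)$, so it carries at least a fraction $\sigma$ of that integral.

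From (7) and $y/h\le\sigma e^x$ we obtain
$$z\le\sqrt{3g}+3g,\qquad\sigma q(x)\le\sigma x^2\le2g,\qquad y/h\le2\sigma+2g.\tag{8}$$

The next lemma is the key step. It bounds the weight of the clients far from their fair throughput *linearly* in the available gain.

**Lemma 3** *Let $H=\sum_i\omega_iq(a_i-3)$ and $H'=\sum_i\omega_i\bar q(-a_i-3)$. Then*
$$H\le11\tilde G,\qquad H'\le12\tilde G,\qquad\sum_{i:\,r_i<b}\omega_i\le\frac{\tilde G}{2K}.$$

*Proof:* We sum (4) against cut-off functions of the prices.

First take $\chi_j=q(s_j-3)$. On optimal links, (3), (6), and (7) give $\chi_j\le2q(a_i-3)+6g_{i,j}$. Thus $\sum_j\chi_j\nu_j^*\le2H+6\tilde G$.

If $a_i>3$, then $r_i\ge8$ and $a_i-s_j\le x_{i,j}$. By (6) and (8), $\sum_j\sigma_{i,j}\chi_j\ge\frac12q(a_i-3)-2g_i$. The inequality in (4) then gives $\sum_j\chi_j\nu_j^*\ge4H-16\tilde G$. Hence $H\le11\tilde G$.

Next take $\chi_j=\bar q(-s_j-3)$, and let $Y=\sum_j\chi_j\nu_j$. Where $\chi_j>0$ we have $\nu_j\ge20\nu_j^*$. On optimal links, $\chi_j\ge\frac12\bar q(-a_i-3)-3g_{i,j}$. Therefore $Y\ge10H'-60\tilde G$.

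On a link with $y_{i,j}>0$, we have $-s_j\le-\log r_i+x_{i,j}$. Also $\bar q(-\log r_i-3)=\bar q(-a_i-3)$, because $L\ge4$. By (6) and (8),
$$\chi_j\frac{y_{i,j}}{h_{i,j}}\le2\sigma_{i,j}\chi_j+2g_{i,j}\le4\sigma_{i,j}\,\bar q(-a_i-3)+10g_{i,j}.$$
So (4) gives $Y\le4H'+10\tilde G$. It follows that $H'\le12\tilde G$ and $Y\le58\tilde G$.

For the last claim, write the sum as $\sum_{i:r_i<b}\sum_j\omega_iy^*_{i,j}$. A nonzero term with $s_j\ge-6K$ has $z_{i,j}\ge6K$, so these terms total at most $\tilde G/(6K-1)$. The other terms have $\chi_j=1$ and $\nu_j^*\le e^{-6K}\nu_j$, so they total at most $58e^{-6K}\tilde G$. The two bounds sum to less than $\tilde G/(2K)$. ■

*Proof of Theorem 3:* **Single updates.** Let $\Delta_{i,j}=\log\max(\hat r_{i,j},b)-a_i$. Then $\Delta_{i,j}\le z_{i,j}$, and
$$\Delta_{i,j}-\frac{\hat r_{i,j}-r_i}{h_{i,j}}\ge g_{i,j}-\mathbf 1_{r_i<b}.$$
Indeed, if $h<r$, this follows from $\Delta\ge\log(\hat r/r)$. If $h\ge r\ge b$, it is an equality. If $h\ge r$ and $r<b$, then $\Delta=z\ge g$ and the fraction is at most 1.

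Each BS conserves its time, so $\sum_i\omega_i(\hat r_{i,j}-r_i)/h_{i,j}=0$. By Lemma 3,
$$\sum_{i,j}\omega_i\Delta_{i,j}\ge\tilde G/2.\tag{9}$$

**Collisions.** The loss of client $i$ is now $\sum_{j\in S}\Delta_{i,j}$ minus the actual change in $a_i$. Let $\gamma=\sum_{j\in S}g_{i,j}$. By (8), $\sum_S\Delta_{i,j}\le\sqrt{3k\gamma}+3\gamma\le1+4k\gamma$.

If $r_i\ge b$, put $\xi_j=\hat r_{i,j}/r_i-1$. Then
$$g_{i,j}\ge\log(1+\xi_j)-\frac{\xi_j}{1+\xi_j}\ge\tfrac15\min(\xi_j^2,\tfrac14).$$
There are three cases.

- If $r_i<2b$, the loss is at most $4k\gamma+2$, and $\bar q(-a_i-3)=1$.
- If $r_i\ge2b$ and $\sum_S|\xi_j|\le\frac12$, no truncation occurs. The loss is at most $(\sum_S\xi_j)^2\le5k\gamma$.
- Otherwise $k\gamma\ge\frac1{20}$. The loss is at most $1+4k\gamma+a_i+L$, and $a_i\le4+q(a_i-3)$.

Since $L\ge24$, in every case the loss is at most
$$\mathbf 1_{k\ge2}\big[25Lk\gamma+q(a_i-3)+2\bar q(-a_i-3)\big].$$
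By Lemmas 1 and 3, the expected weighted loss is at most $625p^2K^2\tilde G\le p\tilde G/4$. With (9), the expected decrease of $\tilde\Gamma$ in one slot is at least $p\tilde G/4$.

**Rate.** On optimal links, $-a_i\le e^{-s_j}-1+z_{i,j}$. Sum this with weights $\omega_iy^*_{i,j}$ and apply (4):
$$\tilde\Gamma\le\sum_i\omega_i\Big[\sum_j\frac{y_{i,j}}{h_{i,j}}-1+\sum_jy^*_{i,j}z_{i,j}\Big].$$
By (7) and (8),
$$\sum_j\frac{y_{i,j}}{h_{i,j}}\le1+g_i+\sum_j\sigma_{i,j}x_{i,j}\le1+g_i+\sqrt{2g_i},$$
and $\sum_jy^*_{i,j}z_{i,j}\le\sqrt{3g_i}+3g_i$. Thus $\tilde\Gamma\le4\sqrt{\tilde G}+4\tilde G$. As $\tilde\Gamma\le L$, this gives $\tilde G\ge\tilde\Gamma^2/(8L)$.

The recursion used in Theorem 2 now yields $\mathbb E[\tilde\Gamma(t)]\le32L/(pt)$, and (5) completes the proof. ■

## IV. Exponentially Long Outages for $\alpha>1$

Suppose a collision leaves a unit-weight client with no throughput, and the client has a weak link of rate $\rho$ to another BS. At level $\theta$, it claims time $\theta\rho^{1/\alpha-1}$ from that BS. The claim is unbounded as $\rho\to0$ exactly when $\alpha>1$. The BS then abandons its other clients, which sets up further collisions. We show that this process can sustain itself.

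**Theorem 4** *Let $\alpha>1$, $p,\delta\in(0,1)$, and $D=\lceil(p(1-p))^{-280}\rceil$. For every $n\ge D^6$ there is a network with $N=(D+2)n$ unit-weight clients and $3n$ BSs, with the following properties.*

*(A) There are three RATs, and each client has at most one link per RAT. Each BS has at most $D+2$ clients. Link rates take four values, which depend only on $\alpha$, $p$, and $\delta$.*

*(B) Call it an outage if, at every time $t$ with*
$$3\log_2n+6\le t\le\exp\big(n/(2D^5)\big),$$
*at least $N/D^4$ clients have $r_i(t)\le\delta r_i^*$. There is a start that differs from an optimal allocation at one BS, from which an outage has probability at least $p^2(1-p)^3/2$.*

*(C) There is a start that differs from an optimal allocation at $D$ BSs, from which an outage has probability at least $0.99$.*

### A. The Network

The network has $n$ cells and is wired by permutations $\pi_1,\dots,\pi_D$ of the cells. Cell $v$ has one BS of each RAT, named $A_v$, $B_v$, and $C_v$. Its clients are as follows.

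| Client | Links of rate 1 | Weak link |
|---|---|---|
| First relay | $C_v$ | $A_v$, rate $\rho_A$ |
| Second relay | $C_v$ | $B_v$, rate $\rho_B$ |
| Output $d$, for $1\le d\le D$ | $A_v$ and $B_v$ | $C_{\pi_d(v)}$, rate $\rho_C$ |

We say that $v$ *feeds* the cells $\pi_d(v)$. For $J\in\{A,B,C\}$, let $\tau_J=\rho_J^{1/\alpha}$ and $\ell_J=\rho_J^{1-1/\alpha}$. By (1), a client with throughput $r'$ from its other BSs takes time
$$(\theta-r'/\tau_J)_+/\ell_J\tag{10}$$
on a weak link to a BS of type $J$.

Because $\alpha>1$, both $\tau_J$ and $\ell_J$ tend to 0 with $\rho_J$. We can therefore choose $\rho_A>\rho_B>\rho_C$, in that order, so that
$$\rho_A\le\frac\delta4,\quad\tau_A\le\frac19,\quad\ell_A\le\frac1{5D},\quad\ell_B\le\frac{\ell_A}{12},\quad\tau_C\le\frac{\ell_B}4,\quad\ell_C\le\rho_B.$$
In particular, $\rho_C\le\ell_B/4$.

###  B. Reduction to a Finite-State Process

We label BSs by the time fractions that they give out.

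- $C_v$ is OFF if each of its relays gets at least $1/3$, and ON if each gets at most $\ell_C$.
- For $J\in\{A,B\}$, $J_v$ is FULL if each output of $v$ gets at least $1/(2D)$. It is LOW if each gets between $\ell_J/4$ and $2\ell_J$, and ZERO if each gets nothing.

A cell is *dead* if $A_v$ and $B_v$ are both ZERO. It is *primed* if $C_v$ is ON, $A_v$ is not ZERO, and $B_v$ is FULL.

Let $w_i\le\rho_C$ be the throughput of output $i$ on its weak link. An allocation is *regular* if every BS has a label and, for each cell $v$ and each $J\in\{A,B\}$, there is a number $\bar y_J$ such that all outputs $i$ of $v$ satisfy
$$y_{i,J_v}=\bar y_J-d_{i,J},\qquad w_i-\rho_C\le d_{i,J}\le\rho_C.\tag{11}$$
Condition (11) keeps the outputs of a cell from drifting apart.

**Lemma 4** *WFRA preserves regularity, and an active BS changes its label as follows.*

*(I) $C_v$ becomes ON if a dead cell feeds $v$, and OFF otherwise.*

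*(II) If $C_v$ is OFF, an active $A_v$ or $B_v$ becomes FULL.*

*(III) If $C_v$ is ON, $A_v$ becomes ZERO if $B_v$ is FULL, and LOW otherwise.*

*(IV) If $C_v$ is ON, $B_v$ becomes LOW if $A_v$ is ZERO, and ZERO otherwise.*

*Proof:* (I) An output of a cell that is not dead receives at least $\ell_B/4\ge\tau_C$ on its rate-1 links. By (10), it takes no time from $C_v$ at levels $\theta\le1$. If no dead cell feeds $v$, the two relays share $C_v$ at a level below 1, and each gets at least $(1-\rho_A)/2\ge1/3$. If a dead cell feeds $v$, then (10) forces $\theta\le\ell_C$, so $C_v$ becomes ON.

(II) Filling only the outputs gives a level of at most 3. The relay has $r'\ge1/3\ge3\tau_J$ and takes no time. By (11), the outputs' throughputs from other BSs differ by at most $3\rho_C$. Each therefore gets at least $1/D-3\rho_C\ge1/(2D)$.

(III), (IV) The relay has $r'\le\ell_C\le\rho_J=\ell_J\tau_J$, so (10) gives $\theta\le2\ell_J$. Also $1\le D\theta+\theta/\ell_J$, so $\theta\ge\ell_J/2$.

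If $B_v$ is FULL, each output already has more than $2\ell_A$, and $A_v$ gives it nothing. Otherwise each has at most $2\ell_B+\rho_C\le\ell_A/4$ from its other BSs, and $A_v$ becomes LOW.

If $A_v$ is not ZERO, each output already has at least $\ell_A/4\ge2\ell_B$, and $B_v$ gives it nothing. Otherwise each has at most $\rho_C\le\ell_B/4$ from its other BSs, and $B_v$ becomes LOW.

It remains to check (11). For a ZERO BS take $\bar y_J=d_{i,J}=0$. In any other update, each output receives $\theta-y_{i,J'_v}-w_i$, where $\{J,J'\}=\{A,B\}$. We may take $d_{i,J}=w_i-d_{i,J'}$, which lies in $[w_i-\rho_C,\rho_C]$. Thus (11) persists whenever $w_i$ does not increase.

By the proof of (I), $w_i$ can increase only if the cell of $i$ starts the slot dead. In that case the new $d_{i,J}$ lies in $[0,\rho_C]$, and (11) holds for any new $w_i$. ■

Lemma 4 has two consequences. A cell that is not dead dies exactly when it is primed and $A_v,B_v$ are both active. A dead cell stays dead exactly when neither is active.

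Let every BS divide its time equally among its rate-1 links. This allocation is regular and no response changes it, so it is optimal. Relays have $r_i^*=1/2$ and outputs have $r_i^*=2/D$. A relay in a primed cell has
$$r_i\le\ell_C+\rho_A\le\delta r_i^*.\tag{12}$$

### C. Choice of the Wiring

Let $\mathrm{Out}(P)$ denote the set of cells fed by a set $P$.

**Lemma 5** *The permutations can be chosen so that all disjoint sets $P,Z$ with $1\le|P|\le n/D^2$ and $|Z|\le D^{0.9}|P|$ satisfy*
$$|\mathrm{Out}(P)\setminus(P\cup\mathrm{Out}(Z))|\ge D|P|/2.$$

*Proof:* Choose the permutations independently and uniformly. Note that $D\ge4^{280}$. Fix $P$ and $Z$, and put $s=|P|$, $u=2D^{0.9}s$, and $\beta=u/n\le2D^{-1.1}$.

Reveal the images of $Z$, and then the $Ds$ images of $P$ one at a time. Call an image bad if it falls in $P$, in $\mathrm{Out}(Z)$, or on an earlier image. At most $Du$ cells are forbidden, and each image is uniform on at least $n/2$ cells. Its conditional probability of being bad is thus at most $2D\beta\le4\beta^{1/11}$.

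At least half of the images are bad with probability at most
$$2^{Ds}(4\beta^{1/11})^{Ds/2}\le\beta^{Ds/44}.$$
For a given $s$, there are at most $(e/\beta)^{2u}\le\beta^{-8D^{0.9}s}$ pairs $(P,Z)$. The total failure probability is therefore at most $\sum_{s\ge1}4^{-s}<1$. ■

### D. Survival

Let $P_t$ and $Z_t$ be the sets of primed and dead cells at time $t$. They are disjoint. Put
$$\bar p=1-p,\qquad\vartheta=p\bar p\le\tfrac14,\qquad Q=\vartheta^{-14},\qquad\kappa=\bar p^{\,3.1}.$$
Then $D\ge Q^{20}$. Using $\bar p^{\,u}\le1-up$ for $0\le u\le1$, we have
$$\bar p^{\,3}-\kappa\ge\vartheta^5,\qquad\kappa^{3/5}-\bar p^{\,2}\ge2\vartheta^4,\qquad\kappa^{-3}\le Q/16.\tag{13}$$

**Lemma 6** *Condition on a regular allocation at time $t$.*

*(a) $|P_{t+1}|\ge\kappa|P_t|$, except with probability at most $e^{-|P_t|/Q}$.*

*(b) $|Z_{t+1}|\le\bar p^{\,2}|Z_t|+2|P_t|$, except with probability at most $e^{-2|P_t|^2/n}$.*

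*(c) If $P_t,Z_t$ meet the conditions of Lemma 5, then $|P_{t+3}|\ge Q|P_t|$, except with probability at most $e^{-|P_t|/Q}$.*

*Proof:* A primed cell stays primed if its three BSs are idle, which has probability $\bar p^{\,3}$. A dead cell stays dead with probability $\bar p^{\,2}$, and at most $|P_t|$ cells newly die. Hoeffding's inequality and (13) give (a) and (b).

For (c), assign each *target* $v\in\mathrm{Out}(P_t)\setminus(P_t\cup\mathrm{Out}(Z_t))$ to one *source* $u\in P_t$ that feeds it. Consider the following pattern, in which unlisted BSs may act freely.

| Slot | Source $u$ | Target $v$ |
|---|---|---|
| $t$ | all three BSs idle | $C_v$ active |
| $t+1$ | $A_u,B_u$ active | $A_v,B_v$ active |
| $t+2$ | | $C_v$ active, $A_v,B_v$ idle |

By Lemma 4, $C_v$ is OFF at time $t+1$. At time $t+2$, both $A_v$ and $B_v$ are FULL, and $u$ is dead. So $v$ is primed at time $t+3$.

The pattern has probability $p^6\bar p^{\,5}\ge\vartheta^6$. The numbers of successful targets of different sources are independent and lie in $[0,D]$. Their sum has mean at least $\vartheta^6D|P_t|/2$. By Hoeffding's inequality, the sum is at least $\vartheta^6D|P_t|/4\ge Q|P_t|$, except with probability at most $e^{-\vartheta^{12}|P_t|/8}\le e^{-|P_t|/Q}$. ■

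Growth alone does not prove survival. A dead cell prevents the cells that it feeds from recovering, so a large outbreak could extinguish itself. The invariant (14) below rules this out.

**Lemma 7** *Suppose that the start is regular, $|P_0|\ge Q^3$, and $|Z_0|\le Q|P_0|$. With probability at least $0.99$, we have $|P_t|\ge n/D^3$ for all $3\log_2n+3\le t\le\exp(n/(2D^5))$.*

*Proof:* Let $m=n/D^2$.

**Growth.** Consider the times $t=0,3,6,\dots$ until first $|P_t|\ge m$. Suppose $|Z_t|\le Q|P_t|$ at such a time. Apply (c) once and (a) three times. Except with probability $4e^{-|P_t|/Q^2}$, we get $|P_{t+3}|\ge2|P_t|$ and
$$|Z_{t+3}|\le|Z_t|+|P_t|+|P_{t+1}|+|P_{t+2}|\le\Big(\frac Q2+3\kappa^{-3}\Big)|P_{t+3}|\le Q|P_{t+3}|.$$
This phase ends by time $3\log_2n+3$. It fails with probability at most $4\sum_{l\ge0}e^{-2^lQ}\le8e^{-Q}$.

**Persistence.** When the growth phase ends,
$$\frac{|Z_t|}n\le Q\Big(\frac{|P_t|}n\Big)^{3/5}.\tag{14}$$
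Statements (a) and (b) preserve (14). Indeed, with $x=|P_t|/n\le1$, (13) gives
$$\frac{|Z_{t+1}|}n\le(\bar p^{\,2}Q+2)x^{3/5}\le Q(\kappa x)^{3/5}\le Q\Big(\frac{|P_{t+1}|}n\Big)^{3/5}.$$

Now suppose $|P_{t-1}|\ge m>|P_t|$. Then $|P_t|\ge\kappa m$, and (14) gives
$$\frac{|Z_t|}{|P_t|}\le Q(D^2/\kappa)^{2/5}\le Q^2D^{0.8}\le D^{0.9}.$$
So (c) applies, and $|P_{t+3}|\ge Q\kappa m\ge m$.

Until one of (a)–(c) fails, $|P_t|$ therefore stays below $m$ for at most three consecutive times. Hence $|P_t|\ge\kappa^3m\ge n/(QD^2)\ge n/D^3$ throughout. At this size, the three failure probabilities for one slot total at most $3e^{-n/D^5}$.

The overall failure probability is at most $8e^{-Q}+3e^{-n/(2D^5)}<0.01$. ■

*Proof of Theorem 4:* Part (A) holds by construction.

To *seed* a cell $u$ at the optimum, let $C_u$ give time $\ell_C$ to each relay and the rest to one weakly linked client. The result is regular, $u$ is primed, and no cell is dead. Seeding $D\ge Q^3$ cells and applying Lemma 7 proves (C), because of (12) and $2n/D^3\ge N/D^4$.

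For (B), seed one cell $u$. With probability $p^2\bar p^{\,3}$, it follows the source pattern of Lemma 6. No cell is then dead before time 2, so no other cell is primed before time 3, and $Z_3\subseteq\{u\}$.

By Lemma 5, $u$ has at least $D/2$ targets. Each follows the target pattern independently with probability at least $\vartheta^4$. By Hoeffding's inequality, $|P_3|\ge\vartheta^4D/4\ge Q^3$ with conditional probability at least $0.99$. Lemma 7, applied from time 3, proves (B). ■

*Proof of Theorem 1:* Theorems 2 and 3 cover $\alpha\le1$. For $\alpha>1$, fix any $p$ and apply Theorem 4(C) with $\delta=1/2$. Optimal throughputs take only the values $1/2$ and $2/D$. During an outage, $\mathrm{err}$ therefore exceeds a positive constant that does not depend on $n$. Every sufficiently large $t$ lies in the outage window of some $n$, so $p$ is not safe. ■

### E. Smaller Probabilities and Smaller Steps

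Letting $p$ decrease slowly with the network size does not help, because $D$ is polynomial in $1/p$. For large $N$ and $N^{-1/3000}\le p\le1/2$, we have $D\le N^{0.1}$. Theorem 4 then gives a network of at most $N$ clients, with rates that now depend on $N$, whose outage lasts until time $\exp(N^{1/3})$.

Shortening the steps does help, by the averaging idea of [7], [9].

**Proposition 1** *Let $\alpha>1$, $p\in(0,1]$, and $\epsilon\in(0,1)$. Let each active BS move only a fraction $1/K$ of the way to its water filling response. From any start with finite objective $f_0$, the objective never decreases, and $\mathbb E[\Gamma(t)]\le\epsilon|f^*|$ after $O_\alpha\big(\frac Kp(\frac1\epsilon+\log\frac{f_0}{f^*})\big)$ slots.*

*Proof:* The new $r_i$ is a convex combination of $r_i$ and the values $\hat r_{i,j}$ of its active BSs, each with coefficient $1/K$. By concavity, $f$ rises by at least $1/K$ times the sum of the unilateral gains of the active BSs. This amount is nonnegative and has mean $pG/K$.

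Apply Lemma 2 with $\eta$ a small multiple of $\Gamma/|f|$. This gives $G\ge c_\alpha\Gamma^2/(|f^*|+\Gamma)$ for some $c_\alpha>0$. By Jensen's inequality, $e_t=\mathbb E[\Gamma(t)]/|f^*|$ satisfies
$$e_{t+1}\le e_t-\frac{c_\alpha p}K\cdot\frac{e_t^2}{1+e_t}.$$
So $e_t$ falls geometrically until it reaches 1. After that, $1/e_t$ grows by at least $c_\alpha p/(2K)$ per slot. ■

The starts in Theorem 4 have relative gap $O(1/N)$ for fixed $\alpha$, $p$, and $\delta$. The damped algorithm never exceeds that gap.

## V. Conclusion

We determined when random activation makes concurrent water filling scale in networks with three or more radios per client. Up to and including proportional fairness, a small constant update probability gives a convergence rate that is independent of the network. Beyond proportional fairness, no constant probability does, and one disturbed BS can cause an exponentially long outage. Shorter steps restore convergence in that range. The case of two radios with $\alpha>1$, and the largest safe probability for $\alpha\le1$, remain open.
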